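\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\ps}{{\normalfont\textsc{ParkAndSettle}}\xspace}
\newcommand{\sap}{{\normalfont\textsc{Sap}}\xspace}
\newcommand{\due}{\operatorname{due}}

\title{Online Matching with Replacements and Succinct Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online bipartite matching with replacements, $n$ clients arrive one at a time. An algorithm must keep a maximum matching, and it pays for every client that it moves to another server. Without predictions, $\Omega(\log n)$ moves per client are unavoidable, and the best known bound is $O(\log^2 n)$. Avoiding all moves takes predictions of about $\log n$ bits per client. We determine how much predicted information is needed for a constant number of moves per client. The answer is $\Theta(\log\log n)$ bits per client.

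Our algorithm receives $O(\log\log n)$ bits with each client. If they are correct, it makes at most one replacement per arrival and moves no client twice. Conversely, with $(1-\varepsilon)\log\log n$ bits per client, every algorithm needs $\Omega(\log\log n)$ moves per client. Hence, predictions of constant size never give constant recourse. The tradeoff changes abruptly at one move per client: an average of $\rho<1$ moves takes $(1-\rho)\log n\pm O(\log\log n)$ bits.

We further show that one bit per client yields $O(n\log n)$ replacements in total. Finally, a variant of the main algorithm makes $O(n+\eta\log^2(\eta+2))$ replacements when $\eta$ predictions are wrong.
\end{abstract}

\section{Introduction}\label{sec:intro}

Online matching with replacements is a basic model for allocation tasks in which decisions can be revised at a price. Grove, Kao, Krishnan and Vitter~\cite{GKKV95} introduced it in 1995, and it has applications in hashing, scheduling and content delivery~\cite{CDKL09}. We investigate how much an algorithm for this problem must be told about the future in order to revise only few of its decisions.

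A finite set of \emph{servers} is given. The \emph{clients} $1,\ldots,n$ arrive in this order, and client $t$ reveals the set $N(t)$ of servers adjacent to it. After every arrival, the algorithm has to hold a maximum matching of the graph seen so far. A \emph{replacement} occurs when a client that was matched before an arrival is no longer matched to the same server after it. The total number of replacements, also called the \emph{recourse}, is to be minimized.

An algorithm that knows the whole graph needs no replacements. Online, $\Omega(n\log n)$ replacements can be forced even if clients have degree two~\cite{GKKV95}. Bosek et al.~\cite{BLSZ14} gave an upper bound of $O(n\sqrt n)$. The best known bound is due to Bernstein, Holm and Rotenberg~\cite{BHR19}: the algorithm \sap, which always augments along a shortest path, makes $O(n\log^2 n)$ replacements on $n$ clients. See~\cite{BBPSZ26} for a recent account.

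\emph{Learning-augmented algorithms}~\cite{LV18,PSK18} try to bypass such lower bounds with the help of predictions that may be wrong. Detailed predictions can be expensive to produce. Antoniadis et al.~\cite{ABE23} therefore proposed the study of \emph{succinct} predictions. They showed that one predicted bit per request is enough for paging, and they asked whether succinct predictions lead to effective algorithms for other online problems.

For exact matching, only the two extremes are understood. With no predictions, the bounds above apply. With no replacements, about $\log(n!)$ bits are necessary and sufficient, as Miyazaki~\cite{Miy14} showed. This amounts to predicting the entire matching. To our knowledge, it was not known whether $O(n)$ replacements can be achieved with $o(\log n)$ bits per client, nor whether a single bit is already enough. We settle both questions, and thereby the question of Antoniadis et al.\ for matching with constant recourse.

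\paragraph*{Further related work}
Error-free predictions of bounded size are the subject of advice complexity, surveyed in~\cite{BFKLM17}. The model with a fixed number of bits per request is due to Emek et al.~\cite{EFKR11}.

The picture is different if exactness is given up. D\"urr, Konrad and Renault~\cite{DKR16} compute a $(1-\varepsilon)$-approximate matching without replacements from $O(n/\varepsilon^5)$ bits, and they show that $\Omega(n\log(1/\varepsilon))$ bits are needed. Gupta, Kumar and Stein~\cite{GKS14} obtain constant amortized recourse without predictions when servers may be overloaded by a constant factor.

Learning-augmented algorithms for online matching have mostly aimed at the approximation ratio, using predicted weights, degrees or matchings~\cite{LMRX21,ACI22,JM22}. Shin and Vajanopath~\cite{SV26} limit the number of predictions in online metric matching.

\paragraph*{Our contribution}
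We begin with the prediction model. The algorithm knows $n$, and each client arrives with a prediction of $b$ bits. An algorithm comes with a \emph{ground truth}, which specifies a prediction sequence for every instance. The \emph{prediction error} $\eta$ is the number of clients whose prediction differs from the ground truth, and the predictions are \emph{correct} if $\eta=0$. Logarithms are binary, $h$ is the binary entropy function, and $n\ge4$.

Our main algorithmic result is that one replacement per client reduces the required prediction size exponentially.

\begin{theorem}\label{thm:upper}
There is a deterministic polynomial-time algorithm with $b=14\log\log n+O(1)$ that, given correct predictions, makes at most one replacement per arrival and replaces every client at most once.
\end{theorem}

This prediction size is optimal up to a constant factor, even for algorithms with a considerably larger recourse.

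\begin{theorem}\label{thm:lower}
For every $n$ there is a distribution over instances with $n$ clients on which the following holds for every algorithm and every ground truth.
\begin{enumerate}[(i),noitemsep]
\item Let $y\in(0,1/2)$ and $\beta<1-h(y)$ be constants. If $b\le\beta\log\log n$, then the algorithm makes at least $(y-o(1))\,n\log\log n$ replacements with probability $1-o(1)$.
\item If the expected number of replacements is $O(n)$, then $b\ge\log\log n-O(\log\log\log n)$.
\end{enumerate}
The algorithm may be randomized, and it may receive all $bn$ bits before the first arrival.
\end{theorem}

Let $b(n,\rho)$ be the least $b$ for which some deterministic algorithm makes at most $\lceil\rho n\rceil$ replacements whenever its predictions are correct. We obtain the following tradeoff.

\begin{theorem}\label{thm:tradeoff}
We have
\[
b(n,\rho)=
\begin{cases}
(1-\rho)\log n\pm O(\log\log n) & \text{if } 0\le\rho\le1,\\
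\Theta(\log\log n) & \text{if } 1\le\rho\le0.49\log\log n.
\end{cases}
\]
\end{theorem}

Although one bit per client cannot give constant recourse, it already improves on the best bound known without predictions.

\begin{theorem}\label{thm:onebit}
There is a deterministic algorithm with $b=1$ that makes $O(n\log n)$ replacements given correct predictions.
\end{theorem}

Finally, the predictions need not be trusted.

\begin{theorem}\label{thm:errors}
There is a deterministic algorithm with $b=O(\log\log n)$ that always holds a maximum matching and makes $O(n+\eta\log^2(\eta+2))$ replacements. In particular, it makes $O(n\log^2n)$ replacements for arbitrary predictions.
\end{theorem}

Our ground truths are encodings that can be computed from the full instance. The results quantify the information that a predictor has to supply. We do not claim that these particular encodings are easy to learn. The lower bounds apply to every type of prediction, learned or not.

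\section{The Algorithm and an Outline of the Analysis}\label{sec:roadmap}

\paragraph{Preprocessing}
We discard an arriving client if no matching covers it together with all clients kept so far. The coverable sets of clients are the independent sets of a transversal matroid. Hence, at all times, any matching that covers the kept clients is maximum.

We also fix an order of the servers and truncate $N(t)$ to its first $n$ elements for every kept client. All kept clients can still be covered. Indeed, take a matching that covers them and retain its edges at the clients that were not truncated. Then match the other clients greedily, which succeeds because each of them has $n$ neighbors.

From now on, our algorithms only see the kept clients, renumbered as $1,2,\ldots$, with their truncated neighborhoods. \emph{Step} $t$ is the arrival of client $t$. Fix a matching $\mu$ that covers all clients, and call $\mu(t)$ the \emph{target} of $t$. For a server $s$, let $\due(s)=t$ if $s=\mu(t)$, and let $\due(s)=\infty$ if $s$ is not a target.

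We concatenate the predictions into one stream, which the algorithm reads as needed. A prediction size of $b$ suffices if, for every $\tau$, at most $b\tau$ bits are read in the first $\tau$ steps.

\paragraph{The Algorithm \ps}
Naming one target takes up to $\log n$ bits. However, once a set $B$ of clients has arrived, it is enough to learn the \emph{set} $\mu(B)$. The algorithm can then compute some perfect matching between $B$ and $\mu(B)$ on its own, and these clients never have to move again. We say that they \emph{settle}. If $\mu(B)$ lies in a known list that is not much longer than $|B|$, it has a short description. We will use the bound
\begin{equation}\label{eq:binom}
\binom{N}{m}\le z^m\,(1+1/z)^N\qquad\text{for all } z>0,
\end{equation}
which follows from the binomial theorem.

Until it settles, a client is \emph{parked} on a server that nobody else needs in the meantime. For each of about $\log n$ time scales, \ps divides time into blocks and lets every client reserve polylogarithmically many private neighbors within its block. If the reservation succeeds, then usually one of these neighbors is safe for much longer than the block lasts. If it fails, the client's target has been reserved in this block, and so it lies in a short list. A client parks according to the last scale at which it succeeds, and it settles using the list of the next scale. Section~\ref{sec:upper} gives the precise definition.

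\paragraph{Techniques}
Dyadic partitions of time were used by Brodal and Fagerberg~\cite{BF99} and by Kowalik~\cite{Kow07} to construct offline edge orientations with few changes. In particular, Kowalik trades logarithmic slack for constant recourse. In our problem the servers have no slack, and the clients that lack it have to be settled from few bits. The fact that expansion yields short augmenting paths is well known, and it is central in~\cite{BHR19}.

Our lower bound repeatedly halves a set of admissible servers, as in the lower bound of Azar, Naor and Rom~\cite{ANR95} for load balancing. It ends with a calculation familiar from string guessing~\cite{EFKR11,BHK14}. The new element is a way of nesting the halvings so that almost every client has to guess about $\log\log n$ fresh bits.

\paragraph{Organization of the paper}
Section~\ref{sec:onebit} treats one-bit predictions, where settling appears in its simplest form. We prove the general upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:errors} deals with wrong predictions.

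\section{Full Analysis for One Bit per Client}\label{sec:onebit}

With a single bit, we settle a set of clients as soon as its neighborhood is small. All remaining sets then expand.

\begin{proof}[Proof of Theorem~\ref{thm:onebit}]
Let $U$ be the set of clients that have arrived but not settled, and let $A$ be the set of servers not held by settled clients. For $X\subseteq U$, let $N_A(X)$ be the set of neighbors of $X$ in $A$. We maintain two invariants:
\begin{enumerate}[(a),noitemsep]
\item the settled clients hold exactly the set of their targets, and
\item $|N_A(Y)|>\frac54|Y|$ for every nonempty $Y\subseteq U$.
\end{enumerate}
When a client arrives, we add it to $U$. Among the sets $X\subseteq U$ that maximize
\[
f(X)=\tfrac54|X|-|N_A(X)|,
\]
we choose an inclusion-wise maximal one by a fixed rule. As $f(\emptyset)=0$, we have $|N_A(X)|\le\frac54|X|$. By~(a), $\mu(X)\subseteq N_A(X)$. Applying~\eqref{eq:binom} with $z=4$ to the complement of $\mu(X)$ in $N_A(X)$ shows that there are at most
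\[
4^{|X|/4}\,(5/4)^{5|X|/4}\le2^{|X|}
\]
possibilities for $\mu(X)$. We read $|X|$ bits to identify this set, and we settle $X$ on it. Every client settles at most once, so at most $\tau$ bits are read in the first $\tau$ steps.

Invariant~(a) is preserved. For a nonempty $Y\subseteq U\setminus X$, maximality gives $f(X\cup Y)<f(X)$, that is, $|N_A(Y)\setminus N_A(X)|>\frac54|Y|$. Only servers of $N_A(X)$ leave $A$, and so (b) is restored.

Settling $X$ displaces at most $|X|$ other clients. We match these clients, and the new client if it is not in $X$, one after another along shortest augmenting paths in the graph between $U$ and $A$. To bound the length of such a path, let $Y_0$ consist of the client to be matched. If all servers of $N_A(Y_j)$ are occupied, let $Y_{j+1}$ consist of $Y_j$ and their holders. By~(b), $|Y_{j+1}|>\frac54|Y_j|$. Hence $N_A(Y_j)$ contains a free server for some $j\le\log_{5/4}n$, and the path moves at most $j$ further clients.

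In total, at most $n$ clients settle, there are at most $n$ displacements, and we use at most $2n$ augmenting paths. This gives at most $2n+2n\log_{5/4}n$ replacements.
\end{proof}

\section{The General Case: Upper Bound}\label{sec:upper}

We now define \ps and present three lemmas which imply Theorem~\ref{thm:upper}. Let
\[
L=\lceil\log n\rceil+1\qquad\text{and}\qquad D=16L^4 .
\]
All intervals are intervals of integers. A \emph{block of level} $i\in\{0,\ldots,L-1\}$ is an interval $J=(a,a+2^i]$, where $a\ge0$ is a multiple of $2^i$. It is \emph{initial} if $a=0$. Its \emph{release time}, \emph{deadline} and \emph{span} are
\[
r(J)=a+L|J|,\qquad d(J)=a+2L^2|J|,\qquad Z(J)=(a,d(J)].
\]
We write $J_i(t)$ for the block of level $i$ that contains $t$.

\paragraph{Reservations}
Every block $J$ has a list $R(J)$ of servers, which is empty at first. A server $s$ is \emph{spent} in step $t$ if $\due(s)<t$. In step $t$, we do the following for every level $i\le\lceil\log t\rceil$. Let $P_i(t)$ consist of the first $D$ servers of $N(t)$ that are neither spent nor in $R(J_i(t))$, or of all such servers if there are fewer. Append $P_i(t)$ to $R(J_i(t))$.

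Client $t$ is \emph{rich} at level $i$ if $|P_i(t)|=D$. It is \emph{small} if it is rich at no level. Otherwise, its \emph{level} $\ell(t)$ is the largest $i\le\lceil\log t\rceil$ at which it is rich, and its \emph{home} is the block $J_{\ell(t)}(t)$. A client inherits the release time, the deadline and the span of its home.

\begin{observation}\label{obs:lists}
If $t$ is small, then $\mu(t)\in P_0(t)$. If the home $J$ of $t$ is not initial, then $\mu(t)\in R(J^+)$, where $J^+=J_{\ell(t)+1}(t)$. The list $R(J^+)$ has at most $2D|J|$ entries and receives none after step $r(J)$.
\end{observation}
\begin{proof}
The server $\mu(t)$ is not spent in step $t$. So if $t$ is not rich at a level $i\le\lceil\log t\rceil$, then $\mu(t)\in R(J_i(t))$ after step $t$. For a small client take $i=0$, where $R(J_0(t))=P_0(t)$. If $J$ is not initial, then $t>2^{\ell(t)}$, and we may take $i=\ell(t)+1$. The last claim holds because $|J^+|=2|J|$ and $L\ge2$.
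\end{proof}

\paragraph{Parking places}
The ground truth chooses parking places offline. It considers the clients that are neither small nor multiples of $L$, in order of non-decreasing level. Client $t$ with home $J$ picks a server $s\in P_{\ell(t)}(t)$ such that
\begin{enumerate}[label=(P\arabic*),noitemsep]
\item $\due(s)>d(J)$, and
\item $s$ has not been picked by a previously considered client whose span meets $Z(J)$.
\end{enumerate}
If there is no such server, $t$ is an \emph{exception}. Exceptions and multiples of $L$ that are not small are called \emph{direct}. The \emph{batch} $B(J)$ consists of the clients with home $J$ that picked a server.

\paragraph{The online algorithm}
\ps stores a set $X$ of servers that it knows to be spent, initially empty. Step $t$ has four parts.
\begin{enumerate}[(1)]
\item \emph{Reserve.} Compute tentative sets $P_i(t)$ as if $X$ were the set of all spent servers. One bit tells whether one of these at most $DL$ entries is spent. If so, read its position, add it to $X$, and repeat. If not, the tentative sets are the true ones, and they are appended to the lists.
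\item \emph{Place.} If $t$ is small, read the position of $\mu(t)$ in $P_0(t)$ and settle $t$ there. Otherwise, one bit tells whether $t$ is direct. If so, read the position of $\mu(t)$ in $N(t)$ from $L$ bits and settle $t$ there. If not, read the position of its parking place in $P_{\ell(t)}(t)$ and park $t$ there.
\item \emph{Release.} For every block $J$ with $r(J)=t$ and $B(J)\neq\emptyset$, read the set $\mu(B(J))$. If $J$ is initial, each target is named with $L$ bits. Otherwise, the set is given by its rank among the $|B(J)|$-element subsets of $R(J^+)$. Compute a perfect matching between $B(J)$ and $\mu(B(J))$. It gives each client of $B(J)$ a \emph{destination}.
\item \emph{Move.} If some parked client has a destination, take one with the earliest deadline and settle it on its destination.
\end{enumerate}

Three things could go wrong: there could be many exceptions, a client could stay parked beyond its deadline, or the algorithm could read too many bits. The next lemmas rule this out. We prove them in Appendix~\ref{app:upper}.

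\begin{lemma}\label{lem:exceptions}
For every $\tau$, at most $\tau/L$ of the first $\tau$ clients are exceptions.
\end{lemma}
Intuitively, an exception needs $D$ obstacles of its own. Since low levels choose first, all obstacles come from clients that arrive close to its home, and there are few of those.

\begin{lemma}\label{lem:deadlines}
No client is still parked after the step of its deadline.
\end{lemma}
The multiples of $L$ never move, which leaves enough free steps to work off any backlog.

\begin{lemma}\label{lem:bits}
For every $\tau$, \ps reads at most $(14\log L+O(1))\,\tau$ bits in the first $\tau$ steps.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every client is always assigned to one of its neighbors. We check that the assignment after step $\tau$ is a matching.

Small and direct clients hold their own targets, and the settled clients of a batch $B$ hold distinct servers of $\mu(B)$. Thus, the settled clients hold distinct servers, and each of these has $\due(s)\le\tau$.

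By Lemma~\ref{lem:deadlines}, the span of every parked client contains $\tau$. By (P2), the parked clients hold distinct servers. By (P1), each of these has $\due(s)>\tau$, and so it is not held by a settled client.

The only replacements occur in part~(4). There is at most one per step, and a settled client never moves. Lemma~\ref{lem:bits} bounds the prediction size. All four parts take polynomial time.
\end{proof}

\section{The Prediction-Recourse Tradeoff}\label{sec:lower}

This section contains the construction behind Theorem~\ref{thm:lower}. Fix integers $1\le K\le q$. There are $2^q$ servers, and a uniformly random bijection gives each of them a hidden \emph{address} in $\{0,1\}^q$. For a binary string $u$ of length at most $q$, let $S_u$ be the set of servers whose address starts with $u$.

We define the \emph{owner} $o(x)$ of an address $x$ as follows. If $x$ contains $1^K$ as a contiguous substring, then $o(x)$ is the prefix of $x$ before the first occurrence. Otherwise, $o(x)=x$. For every address $x$ there is one client $c_x$, with
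\[
N(c_x)=S_{o(x)} .
\]
Clients arrive in lexicographic order of their owners, where a string precedes its extensions and ties are broken in a fixed way. Matching each $c_x$ to the server with address $x$ is feasible. Hence, the algorithm must keep all clients matched at all times.

Call a string \emph{clean} if it does not contain $1^K$ and is empty or ends in $0$. A \emph{hub} is a clean string of length at most $q-K$. The owner of every address that contains $1^K$ is a hub.

\begin{observation}\label{obs:tight}
Let $v$ be a clean string of length at most $q$. Once all clients whose owner starts with $v$ have arrived, they occupy all servers of $S_v$.
\end{observation}
\begin{proof}
If $x$ starts with $v$, then no occurrence of $1^K$ in $x$ begins inside $v$. Thus, $o(x)$ starts with $v$ if and only if $x$ does. There are $|S_v|$ such clients, and all their neighbors lie in $S_v$.
\end{proof}

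Let $g$ be $K$ times the number of addresses that contain $1^K$.

\begin{lemma}\label{lem:bets}
Present $p$ independent copies of this instance, on disjoint server sets, one after another. For every deterministic algorithm without predictions and every $y\in(0,1/2]$, the probability of making at most $ypg$ replacements is at most $2^{-(1-h(y))pg}$.
\end{lemma}
\begin{proof}
We expose the addresses of each copy gradually. Visit all strings $w$ of length at most $q$ in lexicographic order. At $w$, first let the clients with owner $w$ arrive. Then, if $|w|<q$, expose the split of $S_w$ into $S_{w0}$ and $S_{w1}$.

The set $S_w$ is known when $w$ is visited. Therefore, the matching just before a split is determined by the earlier splits. Conditioned on these, the split is a uniformly random bisection.

Let $u$ be a hub, let $0\le i<K$, and let $w=u1^i$. The strings $u1^j0$ with $j<i$ are clean, and all their extensions are visited before $w$. By Observation~\ref{obs:tight}, other clients occupy all of
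\[
S_u\setminus S_w=\bigcup_{j<i}S_{u1^j0}.
\]
Hence, just before the split at $w$, every client with owner $u$ holds a server of $S_w$. We say that the client \emph{bets} on this server. It \emph{loses} the bet if the server falls into $S_{w0}$.

The string $w0$ is clean as well. So a client that loses its bet at $w$ is replaced while the extensions of $w0$ are visited. For a fixed client, these $K$ periods are disjoint. Thus, the number of replacements is at least the number $\Lambda$ of lost bets. The total number of bets is $pg$.

A string $w$ has at most one representation $u1^i$ with $u$ clean. Therefore, the bets at $w$ are placed by distinct clients and on distinct servers. Their number $k_w$ does not depend on the addresses. Conditioned on the earlier splits, any $j$ of them are all won with probability at most $2^{-j}$. Let $\Lambda_w$ be the number of bets lost at $w$, and let $z\in(0,1]$. Expanding
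\[
z^{\Lambda_w}=\prod_{\text{bets at }w}\bigl(z+(1-z)\cdot\mathbf 1[\text{the bet is won}]\bigr)
\]
shows that the conditional expectation of $z^{\Lambda_w}$ is at most $((1+z)/2)^{k_w}$. Multiplying over all splits of all copies gives $\mathbb E[z^\Lambda]\le((1+z)/2)^{pg}$. By Markov's inequality with $z=y/(1-y)$,
\[
\Pr[\Lambda\le ypg]\le\Bigl(z^{-y}\cdot\frac{1+z}{2}\Bigr)^{pg}=2^{-(1-h(y))pg}.\qedhere
\]
\end{proof}

Almost every address contains a run of about $\log q$ ones, and $q$ can be of order $\log n$. So almost every client places about $\log\log n$ bets. A union bound over all predictions now yields Theorem~\ref{thm:lower}. We carry out the calculation in Appendix~\ref{app:lower}, where we also derive Theorem~\ref{thm:tradeoff}.

\section{Untrusted Predictions}\label{sec:errors}

A single wrong bit may derail \ps. We protect the predictions by an error-correcting code, and we fall back on \sap when decoding fails.

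\begin{proof}[Proof of Theorem~\ref{thm:errors}]
In this proof, clients are numbered as in the original instance. Let $b$ be the prediction size of Theorem~\ref{thm:upper}, and let $p_1,p_2,\ldots$ be its ground truth, padded with zeros. Let $Q=2^{8b+2}$.

For every $m$, there is a code of length $m$ over an alphabet of size $Q$ with $2^{4bm}$ codewords at pairwise distance at least $m/2$. This follows from Gilbert's greedy construction~\cite{Gil52}: each codeword excludes at most $2^mQ^{m/2}$ words, and $Q^{m/2}/2^m=2^{4bm}$.

For $m=1,2,4,\ldots$, \emph{epoch} $m$ consists of the clients $m,\ldots,2m-1$. The new ground truth gives them the $m$ symbols of the codeword for $(p_1,\ldots,p_{4m})$. The codeword of the last epoch is not used and may be cut short.

The first client is matched arbitrarily, if it has a neighbor. At the end of epoch $m$, the algorithm decodes the received word to a nearest codeword. It simulates \ps from the first client on with the decoded predictions. During epoch $2m$, it holds the matching of this simulation as long as the simulation has always produced a maximum matching with at most one replacement per arrival. Once this fails, it holds the matching of a simulation of \sap for the rest of the epoch.

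Fewer than $4m$ clients are present in epoch $2m$. The at most two switches and the moves of \ps therefore cost $O(m)$ replacements, which sums to $O(n)$. Following \sap costs $O(m\log^2(4m))$ by~\cite{BHR19}. This happens only if decoding failed, which requires at least $m/4$ wrong predictions in epoch $m$. Summing over the powers of two $m\le4\eta$ gives $O(\eta\log^2(\eta+2))$.
\end{proof}

\section{Conclusion}

We have shown that $\Theta(\log\log n)$ predicted bits per client are necessary and sufficient to maintain a maximum matching with constant recourse, and that one replacement per client is exactly the point at which predictions this short become enough.

Some questions remain. The leading constant lies between $1$ and $14$. For predictions of constant size, we only locate the amortized recourse between $\Omega(\log\log n)$ and $O(\log n)$. It would also be interesting to find predictions of optimal size that can be learned efficiently from past instances.

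\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:exceptions}]
Fix a block $J$ of level $i$. Call a server $s$ \emph{blocked} if $\due(s)\in Z(J)$, or if $s$ is picked by a client of level at most $i$ whose span meets $Z(J)$.

At most $|Z(J)|$ servers are blocked for the first reason. A client of level at most $i$ lies in its own span, which has length at most $|Z(J)|$. Hence, at most $3|Z(J)|$ such clients have a span that meets $Z(J)$. In total, at most $4|Z(J)|=8L^2|J|$ servers are blocked.

Let $t$ be an exception with home $J$. Every $s\in P_i(t)$ has $\due(s)\ge t$. So if $s$ violates (P1), then $\due(s)\in Z(J)$. If it violates (P2), then it is blocked for the second reason, as only clients of level at most $i$ are considered before $t$. Thus, all $D$ servers of $P_i(t)$ are blocked. The sets $P_i(t)$ of different clients in $J$ are disjoint. Therefore, at most $8L^2|J|/D$ exceptions have home $J$.

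The home of a client $t\le\tau$ has level at most $\lceil\log t\rceil$, and so it is contained in $(0,2^{\lceil\log t\rceil}]\subseteq(0,2\tau]$. The blocks in this interval have total length at most $2\tau$ on each of the $L$ levels. The number of exceptions among the first $\tau$ clients is thus at most
\[
\frac{8L^2}{D}\cdot2\tau L=\frac{\tau}{L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deadlines}]
We use the standard argument for earliest-deadline-first scheduling~\cite{Hor74}. Suppose that a client $c$ with deadline $y$ is still parked after step $y$. Since $c$ has been released, step $y$ moves a client with deadline at most $y$. Let $T=[x,y]$ be the longest interval ending at $y$ in which every step moves such a client.

If $x>1$, then step $x-1$ moves no such client, and so none was waiting with a destination in part~(4) of that step. Consequently, $c$ and the $|T|$ clients moved during $T$ have both their release times and their deadlines in $T$.

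Let $w$ be the largest length of a home of these $|T|+1$ clients. As $d(J)-r(J)\ge L^2|J|$ for every block $J$, we have $|T|\ge L^2w$. A client with home $J$ arrives after step $r(J)-L|J|$. Hence, all these clients lie in $(x-Lw,y]$, which contains $|T|+Lw-1$ integers. At least $\lfloor|T|/L\rfloor\ge Lw$ of these integers are multiples of $L$, and such clients are never parked. This leaves at most $|T|-1$ clients, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bits}]
The algorithm knows the length of every field before reading it. We count the bits of each part over the first $\tau$ steps.
\begin{enumerate}[(1)]
\item Every repetition adds a new server with $\due(s)<\tau$ to $X$. There are fewer than $\tau$ such servers. Including one final bit per step, this part reads at most $\tau(\lceil\log(DL)\rceil+2)$ bits.
\item By Lemma~\ref{lem:exceptions}, at most $2\tau/L$ clients are direct, and naming their targets takes at most $2\tau$ bits. Apart from this, each step reads at most $\lceil\log D\rceil+1$ bits.
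\item The batches are disjoint. An initial block released by step $\tau$ lies in $(0,\tau/L]$, and so all initial blocks together take at most $\tau$ bits.

For any other block $J$ with $B(J)\ne\emptyset$, we combine Observation~\ref{obs:lists} with~\eqref{eq:binom} for $z=4DL$. The number of bits is at most
\[
1+|B(J)|\log(4DL)+\frac{2D|J|\log e}{4DL}\le|B(J)|\bigl(\log(4DL)+1\bigr)+\frac{|J|}{L}.
\]
All released blocks lie in $(0,\tau]$, and so their total length is at most $L\tau$. Hence, these blocks take at most $\tau(\log(4DL)+2)$ bits.
\end{enumerate}
The sum is $\tau(3\log D+2\log L+O(1))=\tau(14\log L+O(1))$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n$ be large, and set
\[
q=\lfloor\tfrac12\log n\rfloor,\qquad K=\lfloor\log q-2\log\log q\rfloor,\qquad p=\lfloor n/2^q\rfloor .
\]
We take $p$ copies of the instance and append fewer than $\sqrt n$ clients with private servers, so that there are $n$ clients.

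An address contains $\lfloor q/K\rfloor\ge q/(2\log q)$ disjoint segments of length $K$, and $2^{-K}\ge(\log q)^2/q$. The fraction of addresses that do not contain $1^K$ is therefore at most
\[
(1-2^{-K})^{\lfloor q/K\rfloor}\le e^{-(\log q)/2}\le q^{-1/2}.
\]
Thus, the number of bets $G=pg$ lies between $K(1-q^{-1/2})(n-\sqrt n)$ and $Kn$, that is,
\[
G=n\bigl(\log\log n-O(\log\log\log n)\bigr).
\]

Fix the random bits of the algorithm. Each of the $2^{bn}$ prediction sequences turns it into a deterministic algorithm without predictions. If that algorithm ever fails to produce a maximum matching, we let it continue with an arbitrary one. This does not affect runs on correct predictions. By Lemma~\ref{lem:bets} and a union bound, for every $y\in(0,1/2]$,
\begin{equation}\label{eq:union}
\Pr[\text{some prediction sequence leads to at most $yG$ replacements}]\le2^{bn-(1-h(y))G}.
\end{equation}
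Averaging over the random bits preserves this inequality.

Under the assumptions of~(i), the right-hand side of~\eqref{eq:union} tends to $0$, and $yG=(y-o(1))\,n\log\log n$. This proves~(i).

For~(ii), Markov's inequality gives a constant $C\ge1$ such that the algorithm makes at most $Cn$ replacements with probability at least $1/2$. We apply~\eqref{eq:union} with $y=Cn/G$ and use $h(y)\le y\log(e/y)$ to obtain
\[
bn\ge G-Cn\log\frac{eG}{Cn}-1=n\bigl(\log\log n-O(\log\log\log n)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The case $\rho\ge1$ follows from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower}(i) with $y=0.495$. Let $0\le\rho\le1$.

For the upper bound, we run \ps, but we also make every client $t$ with $\lfloor(1-\rho)t\rfloor>\lfloor(1-\rho)(t-1)\rfloor$ direct, unless it is small. These clients do not pick parking places. The proofs of Lemmas~\ref{lem:exceptions} and~\ref{lem:deadlines} are unchanged, and the first $\tau$ steps read at most $(1-\rho)\tau L$ additional bits. At most $\lceil\rho n\rceil$ clients are parked, and only these are replaced, each at most once. Hence, $b(n,\rho)\le(1-\rho)\log n+O(\log\log n)$.

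For the lower bound, we use the triangular instance of Karp, Vazirani and Vazirani~\cite{KVV90}. Let $\pi$ be a uniformly random order of $n$ servers, and let $N(t)=\{\pi(t),\ldots,\pi(n)\}$. The only perfect matching assigns $\pi(t)$ to $t$. So an algorithm with at most $\lceil\rho n\rceil$ replacements assigns at least $k=n-\lceil\rho n\rceil$ clients $t$ to $\pi(t)$ on arrival. We may assume $k\ge1$.

Fix a prediction sequence. Given $N(1),\ldots,N(t)$, the servers $\pi(1),\ldots,\pi(t-1)$ are determined, and $\pi(t)$ is uniform in $N(t)$. Thus, a fixed set $A$ of $k$ clients is assigned correctly on arrival with probability at most
\[
\prod_{t\in A}\frac1{n-t+1}\le\frac1{k!}.
\]
A union bound over all sets $A$ and all prediction sequences gives $2^n\cdot2^{bn}/k!\ge1$. Since $k!\ge(k/e)^k$ and $k\log(n/k)\le n$, we conclude that $bn\ge k\log n-O(n)$. Hence, $b(n,\rho)\ge(1-\rho)\log n-O(1)$.
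\end{proof}

\end{document}
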